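# Sharp Step-Size Thresholds for Scheduling via Rate Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A "schedule as you learn" (SYL) policy updates a service rate with diminishing steps and samples schedules around that rate. We determine how fast the steps may diminish without losing strong stability. We consider single-hop networks with binary arrivals and schedules, and a deterministic bound $\beta_k$ on the $k$-th step, where $\beta_k$ is nonincreasing, $k\beta_k$ is monotone and $\sum_k\beta_k=\infty$. The traffic is stationary and ergodic, and has bounded mean backlog at every constant service rate above its mean. Suppose that the time its empirical mean takes to settle has tail $O(k^{-r})$. For $0\le r\le1$, steps of order $k^{-(1+r)/2}$ are necessary and sufficient to stabilize all such traffic. For $r>1$, the threshold is $D/(k\log k\cdot\log r)$, where $D$ is the diameter of the set of maximal schedules. For i.i.d. traffic, it is $D/(k\log k\log\log k\cdots)$. Both constants are exact. In particular, SYL is not strongly stable on these classes for $r<1$, although max-weight is. Without a bound on the settling time, no learner whose rate converges to a function of the mean arrival rate is strongly stable on the whole class, whatever its steps.

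## I. Introduction

A network whose arrival rates are known can be stabilized by drawing schedules from a fixed distribution. Promponas, Valls, Nikolakakis, Kalogerias and Tassiulas [1] proposed to learn this distribution while the network operates. Their SYL policy maintains a rate vector, changes it by $O(1/k)$ in slot $k$, and draws a schedule with that mean. They single out diminishing steps as a difference from earlier optimization-based schedulers, and they note that other learning algorithms could replace theirs. This raises the question of which learning algorithms can work.

A small example shows the difficulty. One server is shared by two flows, and both are silent for $m$ slots. At the end of the silence, one flow holds at most half of the service rate. Suppose that this flow resumes at rate $0.9$. If its share can move by only $\beta$ per slot, its backlog grows for order $1/\beta$ slots, and the backlog summed over time is of order $1/\beta^2$. For $\beta=1/m$, this adds order $m$ to the time-average backlog. Such a learner can therefore afford the episode only if it has probability $O(1/m)$. A silence is harmless to max-weight, and also to a policy that knows the rates.

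In this paper, we turn this calculation into a necessary and sufficient condition. We work with binary arrivals and schedules, regular step bounds (Assumption 2), and stationary ergodic traffic that has bounded mean backlog at every constant rate above its mean. Our contributions are the following.

- **An exact criterion** (Theorem 1). It compares the probability that the traffic is still misleading at time $m$ with the cost of moving the rate after time $m$. If the criterion fails, every learner obeying the step bound is unstable on some process in the class, even if it observes the queues. If it holds, Algorithm 1 is strongly stable on the whole class.
- **Explicit thresholds** (Corollary 1). They range from $k^{-1/2}$, when nothing is known about how fast the empirical mean converges, to an iterated-logarithm threshold for i.i.d. traffic. In the latter case, the first $k$ step bounds must add up to $(D-o(1))\log^*k$, and $(D+o(1))\log^*k$ is attainable.
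- **The backlog below the threshold** (Corollary 2). For polynomial steps we find the optimal growth exponent. The average backlog of SYL can grow almost linearly along a subsequence.
- **A barrier that does not involve steps** (Theorem 2). Without a convergence rate for the empirical mean, learning any function of the mean arrival rate is incompatible with strong stability on the whole class.

Sec. II discusses earlier work, and Sec. III collects notation and standard inequalities. Sec. IV defines the traffic classes and the learners. Sec. V states the results and their limitations, Sec. VI applies them to a cross-bar switch, and Sec. VII concludes. The Appendix contains the proofs.

## II. Background and Related Work

Max-weight [2] needs no estimate of the arrival rates, and its guarantees extend well beyond independent arrivals. Neely [3] gives sample-path bounds for arbitrary traffic, and Ross, Bambos and Michailidis [4] prove rate stability of cone schedules for general traces. These policies may change their service vector completely from one slot to the next.

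The closest work is [1]. Its stability theorem is stated for arrivals with a constant mean, and rests on a drift condition in which the queue increment is independent of the backlog. Our results show that a further assumption on the arrivals is needed, and they identify what can be achieved under each of a family of such assumptions. Earlier, Jiang, Shah, Shin and Walrand [5] learned the parameters of a random-access scheduler. They proved rate stability with diminishing steps, and positive recurrence with constant steps. Neely [6] compared vanishing and constant steps in terms of convergence and adaptation times for utility maximization. Other lower bounds concern regret with unknown service rates [7], [8] and finite-time backlog [9]. We know of no earlier necessary and sufficient condition on step sizes for strong stability. The instability here also differs from that caused by heavy-tailed batches [10], since our arrivals are bounded and max-weight is strongly stable on them.

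Several ingredients are borrowed. Algorithm 1 uses a queue-weighted proximal step as in Neely and Yu [11], with a data-dependent weight in the spirit of [12]. Learned quantities are combined with backlogs in [13]. Our hard instances are Bernoulli traffic modulated by an M/G/$\infty$ process, a standard model of long memory [14]. Placing rare bad cases at a sparse sequence of scales is a familiar way to prove slow-rate theorems in statistics [15].

## III. Preliminaries

### A. Notation

The Euclidean norm is $\|\cdot\|$, and $\mathbf 1$ is the all-ones vector. The relations $\preceq$ and $\prec$ hold in every coordinate, and $x\wedge y=\min\{x,y\}$. Logarithms are natural, and $\log^*k$ is the number of logarithms needed to bring $k$ down to at most $1$. *Bernoulli$(\lambda)$ traffic* has mean $\lambda$ and is independent across slots and queues. Constants in $O(\cdot)$ may depend on the network, the step bounds and the traffic, but not on time.

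### B. Strong stability

There are $n$ queues, with arrivals $A_k\in\{0,1\}^n$ and service $S_k\in\{0,1\}^n$. They evolve as
$$Q_{k+1}=[Q_k+A_k-S_k]^+,\qquad Q_1=0 .$$
The system is *strongly stable* if
$$\bar Q_k:=\frac1k\sum_{i=1}^k\mathbf E\|Q_i\|_1$$
is bounded in $k$. We call it unstable otherwise.

If a nonnegative sequence has $x_1=0$ and $x_{i+1}\le x_i+b$, then $x_{i+1}^2-x_i^2\le2bx_{i+1}$. Hence
$$x_k^2\le2b\sum_{i\le k}x_i. \tag{1}$$
In particular, strong stability implies $\mathbf E\|Q_k\|_1=O(\sqrt k)$.

For a constant rate $\rho$, let $W^\rho_1=0$ and $W^\rho_{k+1}=[W^\rho_k+A_k-\rho]^+$. Each coordinate of $W^\rho_{k+1}$ is the maximum of $\sum_{i\in I}(A_i-\rho)$ over the intervals $I$ ending at $k$, including the empty one.

### C. Standard inequalities

We call a sequence *finitely dependent with range $\ell$* if the terms in each residue class modulo $\ell$ are independent.

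- **(F1)** For such arrivals, Hoeffding's inequality [16], applied to each class, gives $\mathbf P(\|\sum_{i\in I}(A_i-\mathbf EA_i)\|>\delta|I|)\le c_1e^{-c_2|I|}$ for every interval $I$. Consequently, if $\mathbf EA_i\preceq\rho-\delta\mathbf 1$ for all $i$, then $\mathbf E\|W^\rho_k\|_1\le c_3$. The positive constants $c_1,c_2,c_3$ depend only on $n,\ell,\delta$.
- **(F2)** A random walk from $0$ with i.i.d. increments of mean $-a<0$ and variance $\sigma^2$ has expected supremum at most $\sigma^2/(2a)$ [17].
- **(F3)** A nonnegative supermartingale started at $1$ ever reaches $x$ with probability at most $1/x$ [18].
- **(F4)** A nonnegative stationary sequence satisfies $\mathbf P(\sup_k\frac1k\sum_{i\le k}Y_i>x)\le\mathbf EY_1/x$ [18].

## IV. Problem Formulation

Let $\mathcal S\subseteq\{0,1\}^n$ be the set of schedules and let $C=\operatorname{conv}(\mathcal S)$. A schedule is *maximal* if no other schedule dominates it.

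**Assumption 1.** Every queue is served by some schedule, and there are at least two maximal schedules.

Let $M$ be the convex hull of the maximal schedules, and let $D\in[\sqrt2,\sqrt n]$ be its diameter. The strictly feasible rates form the convex set
$$\Lambda^\circ=\{\lambda\succeq0:\ \lambda\prec\mu\text{ for some }\mu\in C\}.$$
For traffic with mean $\lambda$, put $\bar A_k=\frac1k\sum_{i\le k}A_i$ and define the *settling time*
$$\tau_\delta=\sup\{k:\|\bar A_k-\lambda\|>\delta\},\qquad\sup\emptyset=0 .$$
A *tail profile* is a nonincreasing function $\varphi:[0,\infty)\to(0,1]$ for which $-\log\varphi(x)/x$ is nonincreasing on $(0,\infty)$. Examples are $(1+x)^{-r}$ with $r\ge0$, and $e^{-x}$.

The class $\mathcal T(\varphi)$ consists of the stationary ergodic arrival processes with mean $\lambda\in\Lambda^\circ$ that satisfy two conditions:

- **(T1)** $\sup_k\mathbf E\|W^\rho_k\|_1<\infty$ for every $\rho\succ\lambda$.
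- **(T2)** For every $\delta>0$ there is $K\ge1$ such that $\mathbf P(\tau_\delta\ge m)\le K\varphi(m/K)$ for all $m\ge1$.

We write $\mathcal T_r$ for the class with $\varphi(x)=(1+x)^{-r}$. Condition (T2) is vacuous for $\mathcal T_0$, which therefore contains all the other classes. Every profile satisfies
$$\varphi(x)\ge\varphi(1)^{1+x}. \tag{2}$$
By (F1) and (2), each class contains all i.i.d. processes with mean in $\Lambda^\circ$.

### A. Known arrival rate

Every process in these classes is easy to stabilize.

**Proposition 1.** *For every process in $\mathcal T_0$, max-weight is strongly stable. So is any policy that draws i.i.d. schedules with mean $\mu\succ\lambda$, independently of the traffic.*

To select such a $\mu$, fix a *target map* $\nu:[0,1]^n\to M$ that is continuous on $\Lambda^\circ$ and satisfies $\nu(\lambda)\succ\lambda$ there. One choice is a maximizer of $\prod_i[\mu_i-\lambda_i]^+$ over $\mu\in M$. On $\Lambda^\circ$ this maximizer is unique by strict log-concavity, and hence continuous.

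### B. Unknown arrival rate

A *learner* computes a rate $\mu_k\in C$ and a distribution on $\mathcal S$ with mean $\mu_k$. It may use $A_1,\dots,A_k$, its earlier schedules and a private random seed. It then draws $S_k$ from that distribution with fresh randomness. Its randomness is independent of the *source*, by which we mean the arrivals together with any hidden variables that generate them. Thus
$$\mathbf E[S_k\mid\text{source},\text{seed},S_1,\dots,S_{k-1}]=\mu_k. \tag{3}$$
The learner is *$\beta$-limited* if $\|\mu_{k+1}-\mu_k\|\le\beta_k$ always holds.

The rate of SYL is an average of points of $C$ with nonincreasing weights $1/\sqrt i$. So SYL is $\beta$-limited with $\beta_k=\sqrt n/k$, whichever objective it uses.

**Assumption 2.** The bounds $\beta_k$ are deterministic, positive and nonincreasing, the sequence $k\beta_k$ is monotone, and $\sum_k\beta_k=\infty$.

Both assumptions are in force from now on. For $d>0$, define
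$$t_d(m)=\min\Big\{t\ge1:\sum_{k=m}^{m+t-1}\beta_k\ge d\Big\},\qquad\Gamma_d(m)=\frac{t_d(m)^2}{m+t_d(m)} .$$
Here $t_d(m)$ is the time needed to move a distance $d$ starting in slot $m$. The quantity $\Gamma_d(m)$ is the order of the time-average backlog if a queue grows throughout that move.

**Lemma 1.** *Fix $d>0$.*

*(a) If $\inf_kk\beta_k>0$, then $t_d(m)=\Theta(1/\beta_m)$ and $\Gamma_d(m)=\Theta(1/(m\beta_m^2))$.*

*(b) If $k\beta_k$ is bounded, then $\Gamma_d(m)=\Theta(m+t_d(m))$.*

*(c) If $k\beta_k\to0$, then $\Gamma_d(m)/m\to\infty$.*

## V. Main Results

### A. Traffic that misleads a learner

Fix maximal schedules $u^1,u^2$ at distance $D$, and let $w\succ0$ be the average of all schedules. Given $d>0$ and $\gamma\in(0,D/2]$, set
$$\varepsilon=\frac{\gamma}{6n^{3/2}},\qquad\lambda^0=\frac\varepsilon2w,\qquad\lambda^u=(1-\varepsilon)u+\lambda^0\quad\text{for }u\in\{u^1,u^2\}.$$
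These rates lie in $\Lambda^\circ\cap(0,1)^n$, and $\langle u,u-\lambda^u\rangle\le\varepsilon n$.

We say that $\lambda'$ *misleads the learner about $u$ at $m$* if, under Bernoulli$(\lambda')$ traffic,
$$\frac1m\sum_{s=m+1}^{2m}\mathbf P(\|\mu_s-u\|\ge d+\gamma)\ge\frac12 .$$

**Lemma 2.** *(a) Let $d=\gamma=D/4$. At every $m$, the rate $\lambda^0$ misleads the learner about $u^1$ or about $u^2$.*

*(b) Let $0<d<D$ and $\gamma=(D-d)/2$. If the learner is strongly stable under Bernoulli$(\lambda^{u^2})$ traffic, then $\lambda^{u^2}$ misleads it about $u^1$ at all large $m$.*

A misled learner accumulates backlog until it has had time to move.

**Lemma 3.** *Let the learner be $\beta$-limited and let $u\in\{u^1,u^2\}$. Let $F$ be an event of positive probability determined by the source, the seed and $S_1,\dots,S_s$. Suppose that $\|\mu_s-u\|\ge d+\gamma$ on $F$, and that $\mathbf E[\langle u,u-A_i\rangle\mid F]\le2\varepsilon n$ for all $i>s$. Then, for $2\le t\le t_d(s)$,*
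$$\sum_{i\le s+t}\mathbf E[\|Q_i\|_1\mid F]\ge\frac{\gamma t^2}{8\sqrt n}.$$

The next lemma places infinitely many such episodes in a single process of the prescribed class.

**Lemma 4.** *Suppose that $\lambda'\in\Lambda^\circ$ misleads a $\beta$-limited learner about $u$ at $m_1<m_2<\cdots$, where $t_d(m_j)\ge2$. Let $K\ge1$ and $0<p_j\le\varepsilon2^{-j}\varphi(m_j/K)$. Assume that $\lambda'\preceq\lambda^u$ or that $\sum_jp_jm_j<\infty$. Then there is a process in $\mathcal T(\varphi)$ for which*
$$\bar Q_{k_j}\ge\frac{\gamma}{128\sqrt n}\,p_j\,\Gamma_d(m_j)\quad\text{for all }j,\qquad k_j=2m_j+t_d(m_j).$$

### B. A matching learner

When the steps are $O(1/k)$, our learner moves toward the estimated target at full speed. With larger steps, it averages the estimates and uses the remaining allowance to react to backlog. Let $\Pi_M$ denote Euclidean projection onto $M$.

> **Algorithm 1: Step-limited rate learning**
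>
> Start at any $\mu_1\in M$. In slot $k$, draw $S_k$ with mean $\mu_k$, observe $A_k$, and set $\nu_k=\nu(\bar A_k)$.
>
> **If $k\beta_k$ is bounded,** set
> $$\theta_k=1\wedge\frac{\beta_k}{\|\nu_k-\mu_k\|},\qquad\mu_{k+1}=(1-\theta_k)\mu_k+\theta_k\nu_k,$$
> with $\theta_k=1$ when $\nu_k=\mu_k$.
>
> **If $k\beta_k\to\infty$,** fix $k_0$ with $k_0\beta_{k_0}\ge4\sqrt n$, and define
> $$g_k=\frac{9n}{\beta_{\max\{k,k_0\}}^2},\qquad\hat Q_k=\max_{i\le k}\|Q_i\|,\qquad h_k=g_k+\frac{\hat Q_k^2}{4n}.$$
> Then set
> $$\theta_k=1-\frac{h_k}{h_{k+1}},\qquad\mu_{k+1}=\Pi_M\Big((1-\theta_k)\mu_k+\theta_k\nu_k+\frac{Q_{k+1}}{h_{k+1}}\Big).$$

The algorithm does not use $\lambda$, its distance to the boundary, or $\varphi$.

**Lemma 5.** *Algorithm 1 is $\beta$-limited. For every process in $\mathcal T_0$ there is $\delta>0$ such that the following hold with $\tau=\tau_\delta$.*

*(a) If $k\beta_k$ is bounded, then $\mu_k\to\nu(\lambda)$ almost surely. Moreover, for some $d\in(0,D)$ and $T=\tau+1+t_d(\tau+1)$,*
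$$\bar Q_k=O\Big(1+\frac1k\mathbf E[(T\wedge k)^2]\Big).$$

*(b) If $k\beta_k\to\infty$, then*
$$\bar Q_k=O\Big(1+\frac1k\sum_{i<k}\frac{\mathbf P(\tau\ge i)}{i\beta_i^2}\Big).$$
*If in addition $\bar Q_k$ is bounded and $\sqrt k\,\beta_k\to0$, then $\mathbf E\|\mu_k-\nu(\lambda)\|\to0$.*

### C. The threshold

The two sets of bounds match.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\varphi$ be a tail profile. Some $\beta$-limited learner is strongly stable for every process in $\mathcal T(\varphi)$ if and only if*
$$\sup_m\ \varphi(m/K)\,\Gamma_d(m)<\infty\qquad\text{for all }K\ge1\text{ and }0<d<D. \tag{4}$$
*When (4) holds, Algorithm 1 is such a learner. If also $\sqrt k\,\beta_k\to0$, its rate converges in mean to $\nu(\lambda)$ for every process in the class.*

**Corollary 1.** *Under Assumptions 1 and 2, a $\beta$-limited learner that is strongly stable on the whole class exists exactly under the following conditions.*

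| Traffic class | Necessary and sufficient condition |
|---|---|
| $\mathcal T_r$ with $0\le r\le1$ | $\inf_kk^{(1+r)/2}\beta_k>0$ |
| $\mathcal T_r$ with $r>1$ | $\liminf_{m\to\infty}\sum_{m\le k\le m^r}\beta_k\ge D$ |
| i.i.d. with mean in $\Lambda^\circ$ | $\liminf_{m\to\infty}\sum_{m\le k\le e^m}\beta_k\ge D$ |

*The last condition is already necessary for Bernoulli traffic, and it is sufficient for all of $\mathcal T(e^{-x})$.*

**Corollary 2.** *Let $\beta_k=ck^{-a}$ with $c>0$ and $1/2<a\le1$, and let $0\le r<2a-1$. Algorithm 1 has $\bar Q_k=O(k^{2a-1-r})$ for every process in $\mathcal T_r$. Conversely, for every $\beta$-limited learner and every positive sequence $\omega_k\to0$, some process in $\mathcal T_r$ has $\bar Q_k\ge\omega_kk^{2a-1-r}$ for infinitely many $k$.*

The case $a=1$ covers SYL with any objective fixed in advance. This includes the slack-variable objective that [1] proposes in order to meet the hypothesis of its Theorem 1 for every strictly feasible $\lambda$. For that policy, a constant arrival mean does not imply strong stability, even for stationary ergodic traffic satisfying (T1). We make no claim against that theorem for i.i.d. arrivals.

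### D. Learning the mean rate is not enough

For every $r>0$, Theorem 1 gives a learner that is strongly stable on $\mathcal T_r$ and converges to $\nu(\lambda)$. For $r=0$, it gives stability with steps $k^{-1/2}$ but does not give this convergence. No algorithm can give both.

**Theorem 2.** *Let Assumption 1 hold, and let $\nu:\Lambda^\circ\to C$ be any map. Consider a learner, with no restriction on its steps, such that $\mu_k\to\nu(\lambda)$ in probability for every process in $\mathcal T_0$, where $\lambda$ is the mean of the process. Then the learner is unstable for some process in $\mathcal T_0$.*

We close this section with the limitations of the results.

1. The step bounds are deterministic and hold on every sample path. Theorem 1 does not restrict a learner that takes rare large steps.
2. When $k\beta_k\to\infty$, Algorithm 1 uses the backlog, with gain $1/h_k$, whereas SYL does not. The lower bounds allow any use of the backlog.
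3. The results concern expected backlog. They do not rule out rate stability, and we have not optimized the dependence of the constants on the load.

## VI. Examples

The backlog in our lower bounds comes from rare events, so we give exact calculations in place of simulations. Consider the $3\times3$ cross-bar switch of [1]. Its maximal schedules are the permutation matrices, so $D=\sqrt6$.

### A. Dependent arrivals

By Corollary 2, there is a process in $\mathcal T_{1/2}$ on which SYL has $\bar Q_k\ge\sqrt k/\log k$ infinitely often. Algorithm 1 with $\beta_k=k^{-3/4}$ is strongly stable on all of $\mathcal T_{1/2}$, and its rate converges. No larger exponent than $3/4$ works.

For $\beta_k=c/(k\log(k+1))$, the sum over $m\le k\le m^r$ tends to $c\log r$. These steps therefore suffice for $\mathcal T_r$, with $r>1$, exactly when $c\ge D/\log r$. For the switch and $r=2$, the critical constant is $\sqrt6/\log2\approx3.53$.

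### B. Independent arrivals

Let $\mathcal L(x)=1$ for $x\le1$, and $\mathcal L(x)=x\,\mathcal L(\log x)$ for $x>1$. Thus $\mathcal L(x)=x\log x\log\log x\cdots$, where only factors above $1$ are kept. Repeated substitution of $\log x$ for $x$ gives, for some $y\in(0,1]$,
$$\int_m^{e^m}\frac{dx}{\mathcal L(x)}=\int_y^{e^y}\frac{dx}{\mathcal L(x)}=(1-y)+y=1 .$$
Hence $\beta_k=c/\mathcal L(k)$ suffices for i.i.d. traffic exactly when $c\ge D$, which for the switch is $c\ge\sqrt6$. At the critical value, $\sum_{i\le k}\beta_i=(D+o(1))\log^*k$. Summing the condition of Corollary 1 over successive intervals $[m,e^m]$ shows that $(D-o(1))\log^*k$ is necessary.

For $c<D$, the steps still satisfy the usual conditions $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$, and Algorithm 1 still learns its target almost surely. Nevertheless, no learner with these steps is strongly stable for all strictly feasible Bernoulli traffic.

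## VII. Conclusions

Within the model of Sec. IV, we have characterized the step sizes that allow a learned rate to keep the queues strongly stable. The order $1/k$ used by SYL is the threshold order when the settling time has tail $1/k$. Heavier tails require larger steps, and independent arrivals allow much smaller ones. Without any tail bound, strong stability rules out convergence to a function of the mean alone. It remains open whether a strongly stable learner on $\mathcal T_0$ can converge to a rate that depends on the full law of the traffic.

## Appendix

### A. Proof of Proposition 1

We first prove a sample-path inequality that holds for every learner. Fix a process in $\mathcal T_0$ and a point $\nu^\star\in C$ with $\nu^\star\succ\lambda$. Choose $\eta\in(0,1/4]$ with $\lambda+4\eta\mathbf 1\preceq\nu^\star$, and let
$$G=\{y\in C:\ y\succeq\lambda+3\eta\mathbf 1\}.$$
This convex set contains every point of $C$ within distance $\eta$ of $\nu^\star$. Define
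$$N_1=0,\qquad N_{k+1}=[N_k+\mu_k-S_k-\eta\mathbf 1]^+,\qquad U_k=W_k^{\lambda+\eta\mathbf 1}+N_k .$$
Squaring and using (3) gives $\mathbf E\|N_{k+1}\|^2\le\mathbf E\|N_k\|^2-2\eta\mathbf E\|N_k\|_1+n$. Hence $\sum_{i\le k}\mathbf E\|N_i\|_1\le nk/(2\eta)$. Together with (T1), this shows that
$$R_k:=nk+10\sum_{i\le k+1}\|U_i\|_1\quad\text{satisfies}\quad\mathbf ER_k=O(k).$$

Take any points $y_i\in G$, which may depend on the whole sample path. The two recursions give
$$A_i-S_i\preceq U_{i+1}-U_i+\lambda+2\eta\mathbf 1-\mu_i\preceq U_{i+1}-U_i-\eta\mathbf 1+y_i-\mu_i .$$
Substitute this into $\|Q_{i+1}\|^2\le\|Q_i\|^2+n+2\langle Q_i,A_i-S_i\rangle$ and sum over $i\le k$. Each queue changes by at most $1$ per slot, so summation by parts gives
$$2\sum_{i\le k}\langle Q_i,U_{i+1}-U_i\rangle\le2\langle Q_{k+1},U_{k+1}\rangle+2\sum_{i\le k+1}\|U_i\|_1 .$$
The first term on the right is at most $\frac12\|Q_{k+1}\|^2+2\|U_{k+1}\|^2$. By (1) with $b=2$, we have $\|U_{k+1}\|^2\le4\sum_{i\le k+1}\|U_i\|_1$. Therefore
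$$\frac12\|Q_{k+1}\|^2+2\eta\sum_{i\le k}\|Q_i\|_1\le R_k+2\sum_{i\le k}\langle Q_i,y_i-\mu_i\rangle. \tag{5}$$

Now take $y_i=\nu^\star$. For max-weight, $\mu_i=S_i$ maximizes $\langle Q_i,\cdot\rangle$ over $C$, so the last sum is nonpositive. For the fixed-rate policy, it vanishes when $\nu^\star=\mu$. Taking expectations proves both claims. ∎

### B. Proof of Lemma 1

Since $\beta$ is nonincreasing, $t_d(m)\ge d/\beta_m$. Thus $t_d(m)/m$ is bounded away from zero in case (b) and tends to infinity in case (c). Both statements follow.

In case (a), the monotonicity of $k\beta_k$ gives $c>0$ such that $k\beta_k\ge cm\beta_m$ for all $k\ge m$. Hence $\sum_{k=m}^{m+t-1}\beta_k\ge cm\beta_m\log(1+t/m)$, and
$$t_d(m)\le1+m\big(e^{d/(cm\beta_m)}-1\big).$$
The exponent is bounded and $\beta_m\le\beta_1$, so $t_d(m)=O(1/\beta_m)=O(m)$. ∎

### C. Proof of Lemma 2

For a maximal schedule $u$ and any $\mu\in C$,
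$$\|\mu-u\|\le\sqrt n\,\langle u,u-\mu\rangle. \tag{6}$$
Indeed, every schedule $s\ne u$ omits a queue served by $u$, so $\langle u,u-s\rangle\ge1$. Thus (6) holds on $\mathcal S$, and by convexity on $C$.

Part (a) follows from $\|\mu_s-u^1\|+\|\mu_s-u^2\|\ge D$.

For (b), let $v=u^2$. We have $Q_{2m+1}\succeq\sum_{i\le2m}(A_i-S_i)$. By (3) and strong stability,
$$\sum_{i\le2m}\mathbf E\langle v,v-\mu_i\rangle\le2\varepsilon nm+\mathbf E\|Q_{2m+1}\|_1\le3\varepsilon nm$$
for large $m$. By (6), the average of $\mathbf E\|\mu_s-v\|$ over $m<s\le2m$ is at most $3\varepsilon n^{3/2}=\gamma/2$. By Markov's inequality, the average of $\mathbf P(\|\mu_s-v\|\le\gamma)$ is at least $1/2$. On that event, $\|\mu_s-u^1\|\ge D-\gamma=d+\gamma$. ∎

### D. Proof of Lemma 3

For $s<i<s+t$, the definition of $t_d(s)$ gives $\|\mu_i-\mu_s\|<d$. On $F$ we then have $\|\mu_i-u\|\ge\gamma$. By (3) and (6),
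$$\mathbf E[\langle u,A_i-S_i\rangle\mid F]\ge\frac{\gamma}{\sqrt n}-2\varepsilon n\ge\frac{\gamma}{2\sqrt n}.$$
It follows that $\mathbf E[\|Q_{s+1+l}\|_1\mid F]\ge l\gamma/(2\sqrt n)$ for $1\le l\le t-1$. Sum over $l$ and use $t(t-1)/2\ge t^2/4$. ∎

### E. Proof of Lemma 4

*The process.* Put $\ell_j=2m_j$. For $j\ge1$ and $s\in\mathbb Z$, let $\xi_{j,s}$ be independent Bernoulli variables with mean $p_j/\ell_j$. If $\xi_{j,s}=1$, we say that a *mark of level $j$* ends at $s$ and covers the slots $(s-\ell_j,s]$. A slot is covered with probability $z\le\sum_jp_j\le\varepsilon$.

Independently of the marks, take i.i.d. pairs $(B_k,B'_k)$ such that $B$ is Bernoulli$(\lambda^u)$ traffic and $B'$ is Bernoulli$(\lambda')$ traffic. If $\lambda'\preceq\lambda^u$, couple them so that $B'_k\preceq B_k$. Set $A_k=B'_k$ in covered slots and $A_k=B_k$ in the others.

The process $A$ is a shift-equivariant function of an i.i.d. sequence, so it is stationary and ergodic. Its mean is $\lambda=(1-z)\lambda^u+z\lambda'\in\Lambda^\circ$. Let $A^{[J]}$ be the process obtained from the levels $j\le J$ alone. It is finitely dependent, and its mean $\lambda^{[J]}$ is within $2^{-J}$ of $\lambda$ in each coordinate.

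*The backlog.* Fix $j$. For $m_j<s\le2m_j$, let $E_s$ be the event that exactly one level-$j$ mark ends in $(m_j,2m_j]$ and that it ends at $s$. These events are disjoint, and
$$\mathbf P(E_s)\ge\frac{p_j}{2m_j}\Big(1-\frac{p_j}2\Big)\ge\frac{p_j}{4m_j}. \tag{7}$$
On $E_s$, the slots $1,\dots,s$ are covered. So $\mu_s$ equals the rate that the learner would compute on input $B'$ with the same randomness, and that rate is independent of the marks. Let $F_s=E_s\cap\{\|\mu_s-u\|\ge d+\gamma\}$. Since $\lambda'$ misleads the learner at $m_j$, we obtain $\sum_s\mathbf P(F_s)\ge p_j/8$.

Condition on an $F_s$ of positive probability, and let $i>s$. The marks specified by $E_s$ do not cover $i$. The other marks and the pair $(B_i,B'_i)$ keep their joint law. So $i$ is covered with conditional probability at most $\varepsilon$, and $\mathbf E[\langle u,u-A_i\rangle\mid F_s]\le2\varepsilon n$. Apply Lemma 3 with $t=t_d(m_j)\le t_d(s)$ and sum over $s$. This gives
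$$k_j\bar Q_{k_j}\ge\frac{p_j\gamma\,t_d(m_j)^2}{64\sqrt n}.$$
The stated bound follows because $k_j\le2(m_j+t_d(m_j))$.

*Condition (T1).* Given $\rho\succ\lambda$, choose $\kappa>0$ and $J$ with $\lambda^{[J]}+2\kappa\mathbf 1\preceq\rho$ and $2^{-J}\le\kappa/2$. If $\lambda'\preceq\lambda^u$, then $A_k\preceq A_k^{[J]}$, and (F1) gives (T1).

Otherwise $\sum_jp_j\ell_j<\infty$. The variables $V_s=\sum_{j>J}\ell_j\xi_{j,s}$ are i.i.d., with mean at most $\kappa/2$ and variance at most $\sum_jp_j\ell_j$. Let $H_k$ be the total length of the marks covering $k$, so that $\mathbf EH_k=\sum_jp_j\ell_j$. A mark that meets an interval $I$ ending at $k$ either ends in $I$ or covers $k$. Hence
$$\sum_{i\in I}(A_i-\rho)\preceq\sum_{i\in I}\big(A_i^{[J]}-\lambda^{[J]}-\kappa\mathbf 1\big)+\Big(\sum_{s\in I}(V_s-\kappa)+H_k\Big)\mathbf 1 .$$
Maximize over $I$ and apply (F1) and (F2) to obtain (T1).

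*Condition (T2).* It suffices to consider $\delta\le1$. Let $\delta'=\delta/(4\sqrt n)$, and choose $J$ with $2^{-J}\le\delta'/4$. Given $m$, put $L=\delta'm/2$. Call a level $j>J$ *short* if $\ell_j\le L$, and *long* otherwise. If $\tau_\delta\ge m$, then one of the following occurs for some $k\ge m$:

1. $\|\bar A_k^{[J]}-\lambda^{[J]}\|>\delta/4$.
2. Long marks cover more than $\delta'k$ of the slots $1,\dots,k$.
3. Short marks cover more than $\delta'k$ of these slots.

By (F1), the first event has probability exponentially small in $m$. By (F4), the second has probability at most
$$\frac1{\delta'}\sum_{j\text{ long}}p_j\le\frac1{\delta'}\,\varphi\Big(\frac L{2K}\Big).$$

For the third event, let $V'_s=\sum_{j\text{ short}}\ell_j\xi_{j,s}$ and $\sigma=-L^{-1}\log\varphi(L/(2K))$. Since $-\log\varphi(x)/x$ is nonincreasing, $e^{\sigma\ell_j}\le1/\varphi(m_j/K)$ for every short level. Using $e^x-1\le xe^x$, we get
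$$\log\mathbf Ee^{\sigma V'_s}\le\sum_{j\text{ short}}\frac{p_j}{\ell_j}\big(e^{\sigma\ell_j}-1\big)\le\sigma\sum_{j\text{ short}}p_je^{\sigma\ell_j}\le\frac{\sigma\delta'}4 .$$
Thus $\exp\big(\sigma\sum_{s=1}^i(V'_s-\delta'/4)\big)$ is a supermartingale in $i$. Every short mark meeting $[1,k]$ ends in $[1,2k]$. On the third event, the value of the supermartingale at $i=2k$ is therefore at least $e^{\sigma\delta'k/2}\ge e^{\sigma L}$. By (F3), this has probability at most $\varphi(L/(2K))$.

Adding the three bounds and using (2) gives (T2). ∎

### F. Proof of Lemma 5

Let $\nu^\star=\nu(\lambda)$, and take $\eta$, $G$ and $R_k$ as in Appendix A. Put $d=D-\eta/2$, and choose $\zeta\in(0,\eta)$ so small that
$$d\,\frac{\eta-\zeta}{\eta+\zeta}\ge D-\eta .$$
The set $\Lambda^\circ$ is open relative to the nonnegative orthant, and $\nu$ is continuous on it. Hence there is $\delta>0$ such that $\|\nu_k-\nu^\star\|\le\zeta$ for all $k>\tau=\tau_\delta$. By the ergodic theorem, $\tau$ is finite and $\nu_k\to\nu^\star$ almost surely.

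*Part (a).* The step bound holds by construction. Let $x_k=\|\mu_k-\nu^\star\|\le D$. For $k>\tau$,
$$x_{k+1}\le(1-\theta_k)x_k+\theta_k\zeta .$$
So after time $\tau$, the inequality $x_k\le\eta$ persists once it holds. If instead $x_{k+1}>\eta$, then $x_k>\eta$ and $\theta_k<1$. In that case $\theta_k\ge\beta_k/(x_k+\zeta)$, and
$$x_{k+1}\le x_k-\beta_k\frac{x_k-\zeta}{x_k+\zeta}\le x_k-\beta_k\frac{\eta-\zeta}{\eta+\zeta}.$$
If $x_T>\eta$, summing over $\tau<k<T$ would give $x_T\le D-(D-\eta)=\eta$, a contradiction. Thus $x_k\le\eta$, and so $\mu_k\in G$, for all $k\ge T$. Since $\eta$ can be taken arbitrarily small, $\mu_k\to\nu^\star$ almost surely.

Apply (5) with $y_i=\mu_i$ for $i\ge T$, and $y_i=\nu^\star$ for $i<T$. Since $\|Q_i\|_1\le n(i-1)$, the last term of (5) is at most $n(T\wedge k)^2$. Taking expectations proves (a).

*Part (b): the step bound.* Here $k\beta_k$ is nondecreasing. So $g_{k+1}=g_k$ for $k<k_0$, while for $k\ge k_0$,
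$$1\le g_{k+1}/g_k\le(1+1/k)^2. \tag{8}$$
In the second case, $\sqrt n(1-g_k/g_{k+1})\le2\sqrt n/k\le\beta_k/2$. Also,
$$\hat Q_{k+1}^2-\hat Q_k^2\le2\sqrt n\,\hat Q_{k+1},\qquad\frac{\hat Q_{k+1}}{h_{k+1}}\le\sqrt{\frac n{g_{k+1}}}\le\frac{\beta_k}3,$$
where the second estimate uses the arithmetic–geometric mean inequality. Projection is nonexpansive, so
$$\|\mu_{k+1}-\mu_k\|\le\sqrt n\,\theta_k+\frac{\hat Q_{k+1}}{h_{k+1}}\le\sqrt n\Big(1-\frac{g_k}{g_{k+1}}\Big)+\frac32\cdot\frac{\hat Q_{k+1}}{h_{k+1}}\le\beta_k .$$

*Part (b): the backlog.* Let $\nu'_k=\nu^\star$ for $k\le\tau$, and $\nu'_k=\nu_k$ for $k>\tau$. Define
$$y_1=\nu^\star,\qquad y_{k+1}=(1-\theta_k)y_k+\theta_k\nu'_k .$$
By convexity, $y_k\in G\cap M$. Put $z_k=(1-\theta_k)\mu_k+\theta_k\nu_k$. The optimality condition for the projection gives
$$2\langle Q_{k+1},y_{k+1}-\mu_{k+1}\rangle\le2h_{k+1}\langle\mu_{k+1}-z_k,\,y_{k+1}-\mu_{k+1}\rangle\le h_{k+1}\big(\|z_k-y_{k+1}\|^2-\|\mu_{k+1}-y_{k+1}\|^2\big).$$
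Convexity of the squared norm gives
$$h_{k+1}\|z_k-y_{k+1}\|^2\le h_k\|\mu_k-y_k\|^2+(h_{k+1}-h_k)\|\nu_k-\nu'_k\|^2 .$$
The last squared norm is at most $n$, and it vanishes for $k>\tau$. Since $Q_1=0$, telescoping yields, for all $j\le k$,
$$2\sum_{i\le j}\langle Q_i,y_i-\mu_i\rangle\le nh_{(\tau+1)\wedge j}\le ng_{(\tau+1)\wedge k}+\frac14\hat Q_k^2 .$$
Put $Y=R_k+ng_{(\tau+1)\wedge k}$. By (5),
$$\frac12\|Q_{j+1}\|^2+2\eta\sum_{i\le j}\|Q_i\|_1\le Y+\frac14\hat Q_k^2\qquad\text{for all }j\le k.$$
Maximizing over $j<k$ shows that $\frac14\hat Q_k^2\le Y$. Taking $j=k$ then gives $\eta\sum_{i\le k}\|Q_i\|_1\le Y$. Finally, by (8),
$$\mathbf Eg_{(\tau+1)\wedge k}=g_1+\sum_{i<k}(g_{i+1}-g_i)\mathbf P(\tau\ge i)\le g_1+27n\sum_{i<k}\frac{\mathbf P(\tau\ge i)}{i\beta_i^2}.$$
This proves the backlog bound.

*Part (b): convergence.* With $x_k=\|\mu_k-\nu^\star\|$, nonexpansiveness gives
$$h_{k+1}x_{k+1}\le h_kx_k+(h_{k+1}-h_k)\|\nu_k-\nu^\star\|+\|Q_{k+1}\| .$$
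Hence
$$x_k\le\frac{h_1x_1+\sum_{i<k}(h_{i+1}-h_i)\|\nu_i-\nu^\star\|}{h_k}+\frac1{g_k}\sum_{i\le k}\|Q_i\| .$$
The first term is at most $\sqrt n$. It tends to zero almost surely, because $h_k\to\infty$ and $\nu_i\to\nu^\star$. The second term has mean $O(k\beta_k^2)$, which tends to zero. ∎

### G. Proof of Theorem 1

*Sufficiency.* Assume (4), fix a process in $\mathcal T(\varphi)$, and take $K$ from (T2) for the $\delta$ of Lemma 5.

If $k\beta_k\to\infty$, then Lemma 1(a) and (4) show that $\varphi(i/K)/(i\beta_i^2)$ is bounded. Lemma 5(b) gives strong stability.

If $k\beta_k$ is bounded, take $d$ and $T$ from Lemma 5(a). The map $m\mapsto m+t_d(m)$ is increasing. For large $s$, the least $m$ with $m+t_d(m)>s$ is at least $2$. By (4) and Lemma 1(b),
$$\mathbf P(T>s)=\mathbf P(\tau\ge m-1)\le K\varphi\Big(\frac m{2K}\Big)=O\Big(\frac1{m+t_d(m)}\Big)=O(1/s).$$
Thus $\mathbf E[(T\wedge k)^2]=O(k)$, which gives strong stability. In both cases, the convergence statement follows from Lemma 5.

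*Necessity.* Suppose that (4) fails for some $d$ and $K$, and fix a $\beta$-limited learner.

First assume $\inf_kk\beta_k>0$. By Lemma 1(a), condition (4) also fails for $d=D/4$. Take $d=\gamma=D/4$, and choose increasing $m_j$ with $\varphi(m_j/K)\Gamma_d(m_j)\ge4^j$. Then $t_d(m_j)\ge\Gamma_d(m_j)\ge4$. By Lemma 2(a), after passing to a subsequence, $\lambda^0$ misleads the learner about the same $u$ at every $m_j$. Since $\lambda^0\preceq\lambda^u$, Lemma 4 applies with $p_j=\varepsilon2^{-j}\varphi(m_j/K)$. It gives $\bar Q_{k_j}\to\infty$.

Otherwise $k\beta_k\to0$. Take $\gamma=(D-d)/2$. If the learner is unstable under Bernoulli$(\lambda^{u^2})$ traffic, we are done. If not, Lemma 2(b) applies at all large $m$. By Lemma 1(c) and the failure of (4), there are increasing $m_j$ in that range with
$$\min\{\varphi(m_j/K),1/m_j\}\,\Gamma_d(m_j)\ge4^j .$$
Let $p_j=\varepsilon2^{-j}\min\{\varphi(m_j/K),1/m_j\}$. Then $\sum_jp_jm_j<\infty$, and Lemma 4 again gives $\bar Q_{k_j}\to\infty$. ∎

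### H. Proof of Corollary 1

Suppose first that $\inf_kk\beta_k>0$. By Lemma 1(a), condition (4) for $\mathcal T_r$ says that $m^{-1-r}\beta_m^{-2}$ is bounded. This is the first row. For $r>1$ and for $\varphi(x)=e^{-x}$, condition (4) holds and the sums in the table tend to infinity. So all three rows are correct in this case.

Now suppose that $k\beta_k\to0$. For $r\le1$, condition (4) fails by Lemma 1(c), and so does the condition in the table. For the other rows we use the fact that
$$\sum_{x\le k\le bx}\beta_k\to0\quad\text{as }x\to\infty,\text{ for each fixed }b\ge1. \tag{9}$$

Let $r>1$. By Lemma 1(b), condition (4) says that $m+t_d(m)=O(m^r)$ for every $d<D$. By (9), this implies the second row. Conversely, the second row gives $t_d(m)\le m^r$ for every $d<D$ and all large $m$.

Assume the condition in the third row, and fix $K\ge1$ and $d<D$. Apply that condition at $\lfloor m/K\rfloor$ and use (9). We obtain $\sum_{m\le k\le e^{m/K}}\beta_k\ge d$ for large $m$. Hence $\Gamma_d(m)\le t_d(m)\le e^{m/K}$, which is (4) for $\varphi(x)=e^{-x}$.

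Conversely, let a $\beta$-limited learner be strongly stable for all Bernoulli traffic with mean in $\Lambda^\circ$. Fix $d<D$, and put $\gamma=(D-d)/2$ and $u=u^1$. By Lemma 2(b), for each large $m$ there is $s\in(m,2m]$ such that $F=\{\|\mu_s-u\|\ge d+\gamma\}$ has probability at least $1/2$ under Bernoulli$(\lambda^{u^2})$ traffic.

Under Bernoulli$(\lambda^u)$ traffic, every arrival vector has probability at least some $q>0$. So every arrival history of length $s$ has probability at least $q^{2m}$, and $\mathbf P(F)\ge q^{2m}/2$. Lemma 3, with $t=t_d(m)$, and strong stability now imply that $q^{2m}\Gamma_d(m)$ is bounded. By Lemma 1(b), there is an integer $b\ge1$ with $m+t_d(m)\le e^{bm}$ for all large $m$. Taking $m=\lfloor m'/b\rfloor$ and using (9) gives
$$\liminf_{m'\to\infty}\sum_{m'\le k\le e^{m'}}\beta_k\ge d .$$
Letting $d\uparrow D$ completes the proof. ∎

### I. Proof of Corollary 2

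For $a<1$, the upper bound follows from Lemma 5(b) and (T2). For $a=1$, Lemma 1(a) gives $T=O(\tau+1)$. Thus $\mathbf P(T>s)=O(s^{-r})$ and $\mathbf E[(T\wedge k)^2]=O(k^{2-r})$, and Lemma 5(a) applies.

For the lower bound, take $d=\gamma=D/4$. By Lemma 2(a), there is $u$ about which $\lambda^0$ misleads the learner at infinitely many times. Choose large $m_j$ among these times, and let $p_j=\varepsilon2^{-j}(1+m_j)^{-r}$. Lemmas 1(a) and 4 give $k_j=\Theta(m_j)$ and
$$\bar Q_{k_j}\ge c'2^{-j}k_j^{2a-1-r},$$
where $c'>0$ does not depend on the choice of the $m_j$. It remains to take $m_j$ so large that $\omega_k\le c'2^{-j}$ for all $k\ge m_j$. ∎

### J. Proof of Theorem 2

Use the rates of Sec. V-A with $\gamma=D/4$, and put $\lambda'=(1-\varepsilon)\lambda^0$. Choose $u\in\{u^1,u^2\}$ with $\|\nu(\lambda')-u\|\ge D/2$, and let $\lambda^+=(1-\varepsilon)\lambda^u\succeq\lambda'$. By (6),
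$$\kappa:=\langle u,\lambda^+-\nu(\lambda')\rangle\ge\frac D{2\sqrt n}-2\varepsilon n>0 .$$
Let $\pi\in(0,1)$ be the smallest coordinate of $\lambda'$, and put $\lambda^-=(\lambda'-\pi\lambda^+)/(1-\pi)$. Then $0\preceq\lambda^-\preceq\lambda^+$.

*Bursty traffic with mean $\lambda'$.* Fix an integer $b\ge1$. At each slot $s$, independently, place a *burst* covering $(s-2b,s]$ with probability $1-(1-\pi)^{1/(2b)}$. Each slot then lies in a burst with probability $\pi$. Let $B^{(b)}$ be Bernoulli$(\lambda^+)$ inside bursts and Bernoulli$(\lambda^-)$ outside them. This process is stationary, ergodic and finitely dependent, with mean $\lambda'$. It therefore lies in $\mathcal T_0$, and on this input $\mu_k\to\nu(\lambda')$ in mean, because the rates are bounded.

Let $F_k$ be the event that a burst ends in $[k,k+b)$. Its probability is $1-\sqrt{1-\pi}\ge\pi/2$, and on it the slots $k-b,\dots,k-1$ lie in a burst. By (3),
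$$\mathbf E\|Q_k\|_1\ge\sum_{i=k-b}^{k-1}\mathbf E\big[\langle u,\lambda^+-\mu_i\rangle\,1_{F_k}\big].$$
As $k\to\infty$, the right side tends to $b\kappa(1-\sqrt{1-\pi})$. Hence $\bar Q_m\ge b\kappa\pi/4$ for all large $m$. Choose increasing $m_j$ such that this bound holds at $m=m_j$ for $b=4^j$.

*Combining the scales.* Place marks as in Appendix E, with $\ell_j=2m_j$ and $p_j=\varepsilon2^{-j}$. Take the processes $B^{(4^j)}$ and a Bernoulli$(\lambda^u)$ process $B$, independent of one another and of the marks. Almost surely, finitely many marks cover each slot. Set $A_k=B_k^{(4^j)}$ if $j$ is the highest level covering $k$, and $A_k=B_k$ if $k$ is not covered. This process is stationary and ergodic. Its mean $\lambda$ is a convex combination of $\lambda^u$ and $\lambda'$, so it lies in $\Lambda^\circ$.

By (7), a level-$j$ mark covers $[1,m_j]$ with probability at least $p_j/4$. Independently, a mark of higher level meets this interval with probability at most $2\sum_{i>j}p_i\le1/2$. So, on an event of probability at least $p_j/8$ that depends only on the marks, the first $m_j$ arrivals are those of $B^{(4^j)}$. Therefore
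$$\bar Q_{m_j}\ge\frac{p_j}8\cdot\frac{4^j\kappa\pi}4\longrightarrow\infty .$$

*Condition (T1).* Let $\lambda^{[J]}$ be the mean obtained by using only the levels $j\le J$. Then $\lambda^{[J]}\to\lambda$ and $\lambda^{[J]}\succeq(1-\varepsilon)\lambda^u=\lambda^+$. Given $\rho\succ\lambda$, choose $J$ with $\lambda^{[J]}\prec\rho$. Condition on all marks of the levels above $J$, and on the bursts of $B^{(4^j)}$ for all $j>J$.

Conditionally, the arrivals are finitely dependent, with a range that depends only on $J$. Their mean is $\lambda^{[J]}$ in the slots not covered by a level above $J$, and at most $\lambda^+\preceq\lambda^{[J]}$ in the others. By (F1), the conditional mean of $\|W_k^\rho\|_1$ is bounded by a deterministic constant. Hence (T1) holds, and the process belongs to $\mathcal T_0$. ∎
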